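\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1.25in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\diag}{\operatorname{diag}}

\title{Nonparametric Identification of Demand\\ Using Micro Data from Three Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how many markets are needed to identify differentiated products demand from micro data. The leading nonparametric result uses a continuum of markets that share one demand function. We show that if consumers maximize utility, three markets identify the map from consumer attributes to tastes under a verifiable rank condition. The markets may differ in their products, their prices, and the entire distribution of unobserved tastes, and no instrument is used. One market suffices if second choices are observed. In every mixed logit model the rank condition holds for almost all demand shocks, while two markets of first choices can fail even for logit data. In the random coefficients model with nonparametric demographic effects and nonparametric mixing distributions, these data identify all price counterfactuals up to one scalar. With many markets, price instruments deliver each market's elasticities even when the market-level unobservable is infinite-dimensional.
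\end{abstract}

\section{Introduction}

Many influential studies of demand for differentiated products observe a great many consumers and very few markets. Berry, Levinsohn and Pakes (2004) have one cross section of car buyers, and studies of hospital, school and neighborhood choice often cover a handful of cities or years. Such ``micro data'' show in detail how choices vary with consumers' attributes, but they contain only a few realizations of prices, product lines and demand shocks. Can a flexible demand model be identified from data of this kind? If one market is too few, how many are enough? And how similar must those markets be?

Berry and Haile (2024, henceforth BH) settle the two extreme cases.\footnote{References to their sections and assumptions follow the April 2022 version.} One market is not enough, because a change in substitution patterns can be undone by a change in the way attributes shift tastes. A population of markets can be enough. Their argument uses a continuum of markets with the same prices and characteristics, governed by one demand function and differing only in a vector of demand shocks. Between these extremes they give a semiparametric nested logit example in which two markets suffice. To our knowledge, it has been open whether any fixed number of markets can identify a nonparametric model of this type.

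We show that when consumers maximize utility, three markets suffice. They identify, up to location and scale, the unknown function $g$ that maps consumer attributes to tastes (Theorem \ref{th:index}). Each market may have its own unknown distribution of unobserved tastes, related in any way to its prices and products. The result needs no instrument, no large support, and no attribute that is exclusive to one good. It needs a rank condition, which is verifiable. In every mixed logit model, this condition holds in three markets for almost all demand shocks. It holds in the same sense in a single market if second choices are recorded (Theorem \ref{th:rank}).

The idea is simple. Utility maximization makes each market's substitution matrix symmetric, whatever its distribution of tastes. This is a linear restriction on the Jacobian of $g$. Two substitution matrices can be diagonalized together, so two markets leave one scale free in each direction of taste space. A third market ties these scales together. The one remaining scale must be constant, since otherwise the rescaled matrix would not be a Jacobian.

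Three consequences deserve emphasis. First, a few markets identify almost everything for which demand is usually estimated. Take the random coefficients logit model, with nonparametric demographic effects and with a nonparametric mixing distribution in each market. Three markets, or one with second choices, identify the mixing distributions and determine every price counterfactual up to one scalar, the mean price coefficient (Theorem \ref{th:price} and Corollary \ref{co:blp}). The number of consumer attributes must match the number of characteristics with heterogeneous coefficients, which is usually far below the number of goods. This supports, without parametric demographic effects or mixing distributions, both the use of second choices by Berry, Levinsohn and Pakes (2004) and their conjecture that variation across markets could play the same role.

Second, the market-level unobservable need not be a vector with one entry per good. In BH, two markets with the same observables and the same choice probabilities for some consumer must have the same elasticities for her. Chen (2025) shows that their structure amounts to exact parallel trends in a transformation of shares. We allow the unobservable to be an entire distribution. With a population of markets and prices entering through an index, their instrumental variables conditions still identify each market's response to price (Theorem \ref{th:pop}).

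Third, the number three cannot be lowered in general. Two logit markets fail to identify the nonparametric model (Proposition \ref{pr:two}). Two markets can suffice if they are known to share a taste distribution (Proposition \ref{pr:common}). Without utility maximization, even $J+1$ markets with $J$ goods and a common demand function are too few.

These gains have a cost. BH do not assume utility maximization, and they let prices enter demand freely. Our results on price counterfactuals restrict how prices enter utility, as any result based on finitely many price vectors must. Neither model contains the other.

The symmetry we use is classical (McFadden, 1981). The closest use of it for identification is by Allen and Rehbeck (2019, 2020), who rely on regressors specific to each good. Shi, Shum and Song (2018) use the related property of cyclic monotonicity with a linear index. We have neither exclusive regressors nor a linear index, and comparisons across markets replace them. Fox, Kim, Ryan and Bajari (2012) and Kashaev (2018) identify random coefficients models from bounded covariates when the index has a known form. Among recent extensions of the Berry--Haile framework, Borusyak, Chen, Hull and Lei (2025) treat endogenous characteristics with market-level data, and Grigorian (2026) estimates a micro data model with a logit link. Both use many markets.

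Section \ref{s:model} presents the model and section \ref{s:ex} relates it to applied specifications. Section \ref{s:id} contains the identification results. Section \ref{s:disc} examines what can be done with fewer markets or weaker assumptions, section \ref{s:less} draws lessons for applied work, and section \ref{s:conc} concludes.

\section{Model and Features of Interest}\label{s:model}

\subsection{Setup}

Market $t$ offers $J_t$ goods at prices $p_t$, and an outside good with utility zero. Consumer $i$ has observed attributes $z_{it}$, which range over the same set $\Z\subset\R^k$ in all markets. She chooses the good with the highest utility
\begin{equation}\label{e:u}
u_{ijt}=x_{jt}'\,g(z_{it})+\mu_{ijt}.
\end{equation}
The function $g:\Z\to\R^d$ is unknown. The $J_t\times d$ matrix $X_t$ with rows $x_{jt}'$ is known. The vector $\mu_{it}\in\R^{J_t}$ has an unknown distribution $F_t$, and absorbs demand shocks, unobserved tastes, and all effects of prices and characteristics not included in the first term.

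There are two leading cases. In one, $J_t=d=J$ and $X_t=I$. Then $g$ is the unrestricted index of BH, with any market observables that enter it held fixed. In the other, $X_t$ lists the characteristics whose coefficients vary with attributes. Then the products may differ across markets.\footnote{As in BH, further consumer observables can enter without restriction if we condition on them. The constants left free below are then specific to each conditioning value.}

Let $\sigma_t(v)\in\R^{J_t}$ be the choice probabilities of the inside goods when utilities are $v+\mu_{it}$. We observe $X_t$, $p_t$, and
\[
s_t(z)=\sigma_t\bigl(X_tg(z)\bigr),\qquad z\in\Z .
\]
The number of markets is finite, except in section \ref{s:pop}. We write $D$ for a Jacobian.

\subsection{Conditional Demand}

Our ultimate interest is in what BH call conditional demand. This is the vector $\bar s_t(z,p)$ of choice probabilities that would result in market $t$ if prices were $p$ and all else were unchanged. It determines elasticities and diversion ratios and, given a supply model, markups and the price effects of mergers and taxes. Defining it requires a statement of how prices enter utility. We postpone this to section \ref{s:ex}, because identification of $g$ does not depend on it.

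\subsection{Core Assumptions}

\begin{assumption}[Index]\label{a:index}
Utilities are given by \eqref{e:u}, and within each market $\mu_{it}$ is independent of $z_{it}$.
\end{assumption}

\begin{assumption}[Attributes]\label{a:z}
The set $\Z$ is open and connected, $d\ge2$, and $g$ is continuously differentiable with $Dg(z)$ of rank $d$ at every $z$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
Each $F_t$ has a density, and each $\sigma_t$ is continuously differentiable.
\end{assumption}

Assumption \ref{a:index} places no restriction across markets on the distributions $F_t$. Assumption \ref{a:z} requires at least $d$ continuous attributes, but their range can be arbitrarily small. It implies that $g$ maps open sets to open sets.

The function $\sigma_t$ is the gradient of the convex function
\[
v\mapsto E\Bigl[\max\{0,\max_j(v_j+\mu_{ijt})\}-\max\{0,\max_j\mu_{ijt}\}\Bigr].
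\]
Hence the substitution matrix $D\sigma_t$ is symmetric and positive semidefinite, and so is
\[
H_t(\gamma)=X_t'\,D\sigma_t(X_t\gamma)\,X_t,\qquad\gamma\in\R^d .
\]
Call a family $\{H_t\}$ of symmetric $d\times d$ matrices \emph{rigid} if the only matrices $N$ that make every $H_tN$ symmetric are the multiples of $I$. Rigidity is preserved by adding members to the family, by rescaling members, and by a change of basis $H_t\mapsto R'H_tR$.

\begin{assumption}[Rank]\label{a:rank}
The family $\{H_t(g(z))\}$ is rigid for all $z$ in a dense subset of $\Z$.
\end{assumption}

If $H_1=I$, rigidity says that no proper nonzero subspace is invariant under all the $H_t$. Thus taste space cannot be split into two blocks with no substitution between them in any market. This requires at least three markets.

\subsection{Normalization}

A \emph{structure} is a pair $(g,\{F_t\})$ satisfying Assumptions \ref{a:index}--\ref{a:smooth}. Two structures are observationally equivalent if they generate the same functions $s_t$. For $c>0$ and $b\in\R^d$, replacing $g$ by $cg+b$ and $\mu_{it}$ by $c\mu_{it}-X_tb$ only rescales utilities. So $g$ can be identified at most up to location and scale. We impose Assumption \ref{a:rank} only on the true structure.

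\section{Examples from the Literature}\label{s:ex}

The following three specifications are nonparametric versions of models in common use. Each satisfies \eqref{e:u} and defines conditional demand. By a \emph{logit error} we mean a vector $(e_j-e_0)_j$, where the $e_j$ are type-1 extreme value variables, independent of each other and of all else.

\medskip\noindent\textbf{Specification A (common price coefficient).} Here $X_t=I$ and
\[
u_{ijt}=g_j(z_{it})-\alpha p_{jt}+\epsilon_{ijt}.
\]
The distribution of $\epsilon_{it}$ is unknown and specific to the market. This includes logit, nested logit and probit models with demand shocks, such as the model of Ho (2009) at a given income.

\medskip\noindent\textbf{Specification B (random price coefficient).} Here $X_t=I$ and
\[
u_{ijt}=g_j(z_{it})+\xi_{jt}-\alpha_ip_{jt}+\epsilon_{ij}.
\]
The coefficient $\alpha_i$ and the vector $\epsilon_i$ are independent of each other and of $z_{it}$. Their distributions are unknown and common to all markets, and their characteristic functions have no zeros. Either $g(\Z)=\R^J$, or $\epsilon_i$ is a logit error plus an independent vector. Some two markets have linearly independent price vectors. This includes the random coefficients example in section 3 of BH at given income and characteristics, with normal tastes and an independent lognormal price coefficient.\footnote{The lognormal law is infinitely divisible (Thorin, 1977), so its characteristic function has no zeros.}

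\medskip\noindent\textbf{Specification C (random coefficients on characteristics).} Here $X_t$ has rank $d$, one of its columns is price, and
\[
u_{ijt}=x_{jt}'\bigl(g(z_{it})+\nu_{it}\bigr)+\delta_{jt}+\epsilon_{ijt},
\]
where $\epsilon_{it}$ is a logit error. The intercepts $\delta_{jt}$ include the demand shocks and are fixed in price counterfactuals. The vector $\nu_{it}$ is independent of $z_{it}$, has mean zero, and has a moment generating function that is finite everywhere. Its distribution is otherwise unrestricted and may differ across markets. This is the form of the model in Berry, Levinsohn and Pakes (2004). The moment condition admits normal and bounded coefficients, but not lognormal ones.

\section{Identification}\label{s:id}

We first identify $g$, and then show when the rank condition holds. We next determine exactly what finitely many markets reveal about price counterfactuals. Finally, we add a population of markets and instruments.

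\subsection{Key Lemmas}

Let $m_t(z)=X_t's_t(z)$. This is observed: it is the mean of the characteristics purchased by consumers with attributes $z$. By the chain rule, $Dm_t(z)=H_t(g(z))Dg(z)$.

\begin{lemma}\label{l:sym}
Let Assumptions \ref{a:index}--\ref{a:smooth} hold and fix $z$. Each matrix $Dg(z)'Dm_t(z)$ is symmetric and positive semidefinite. The family $\{H_t(g(z))\}$ is rigid if and only if the only $d\times k$ matrices $B$ satisfying
\begin{equation}\label{e:lin}
B'Dm_t(z)=Dm_t(z)'B\quad\text{for all }t
\end{equation}
are the multiples of $Dg(z)$.
\end{lemma}

\begin{proof}
Write $A=Dg(z)$ and $H_t=H_t(g(z))$. The first claim holds because $A'Dm_t=A'H_tA$. Since $A$ has rank $d$, a matrix $B=NA$ solves \eqref{e:lin} if and only if every $H_tN$ is symmetric, and it is a multiple of $A$ if and only if $N$ is a multiple of $I$. It remains to show that under rigidity every solution has the form $NA$.

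The $H_t$ have no common null vector $v\ne0$, since $N=vv'$ would contradict rigidity. Let $B$ solve \eqref{e:lin} and let $Aw=0$. For every $u\in\R^k$,
\[
(Bw)'H_tAu=(Bu)'H_tAw=0 .
\]
As $A$ is onto, $H_tBw=0$ for all $t$, so $Bw=0$. Thus $B$ vanishes on the kernel of $A$, which gives $B=NA$.
\end{proof}

The system \eqref{e:lin} involves only observables. Assumption \ref{a:rank} says that its solution space is a line, and so the assumption is verifiable. The lemma recovers $Dg(z)$ up to a factor that might depend on $z$. The next lemma removes this dependence.

\begin{lemma}\label{l:const}
Let Assumption \ref{a:z} hold. If $\tilde g$ is continuously differentiable and $D\tilde g(z)$ is a multiple of $Dg(z)$ on a dense subset of $\Z$, then $\tilde g=cg+b$ for constants $c\in\R$ and $b\in\R^d$.
\end{lemma}

\begin{proof}
The function $\lambda=\operatorname{tr}(D\tilde g\,Dg')/\operatorname{tr}(Dg\,Dg')$ is continuous, so $D\tilde g=\lambda Dg$ everywhere. Near any point, choose $C^1$ coordinates $(\gamma,w)$, ranging over a box, in which $g(\gamma,w)=\gamma$. In these coordinates, all partial derivatives of $\tilde g_l$ vanish except $\partial\tilde g_l/\partial\gamma_l=\lambda$. So $\tilde g_l$ depends only on $\gamma_l$. Taking $l=1$ and $l=2$, we see that $\lambda$ depends only on $\gamma_1$ and also only on $\gamma_2$. Hence $\lambda$ is locally constant. The result follows because $\Z$ is connected.
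\end{proof}

\begin{theorem}\label{th:index}
Under Assumptions \ref{a:index}--\ref{a:rank}, every observationally equivalent structure has $\tilde g=cg+b$ with $c>0$. Once location and scale are normalized, $\sigma_t$ is identified on $X_tg(\Z)$ in every market. If $X_t=I$, so is the substitution matrix $D\sigma_t$.
\end{theorem}

\begin{proof}
Lemma \ref{l:sym}, applied to the alternative structure, shows that $D\tilde g(z)$ solves \eqref{e:lin}. Applied to the true structure, it shows that $D\tilde g(z)$ is a multiple of $Dg(z)$ on a dense set. Lemma \ref{l:const} gives $\tilde g=cg+b$, and $c\ne0$ because $D\tilde g$ has rank $d$. The matrices $Dg'Dm_t$ and $cDg'Dm_t$ are both positive semidefinite, and are nonzero for some $t$ and $z$. So $c>0$. The remaining claims follow from $s_t(z)=\sigma_t(X_tg(z))$ and the openness of $g(\Z)$.
\end{proof}

\subsection{The Rank Condition}

Call market $t$ \emph{mixed logit} if $\mu_{it}$ is the sum of a fixed vector $\delta_t$, a random vector $\eta_{it}$ with any distribution, and a logit error. Say that goods are \emph{strict substitutes} if the probability of each option, including the outside good, has a negative derivative with respect to the utility of each other inside good. Mixed logit markets have this property. It makes $D\sigma_t$ strictly diagonally dominant, hence positive definite, with negative entries off the diagonal.

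Second choices act as additional markets. Suppose we observe the joint distribution of first and second choices given $z$, with the outside good allowed as a second choice. If good $j$ were removed, the probability of choosing $l$ would be the probability that $l$ is first plus the probability that $j$ is first and $l$ is second. So we observe the \emph{reduced market} obtained by deleting row $j$ of $X_t$ and entry $j$ of $\mu_{it}$. When second choices are observed, we count reduced markets as markets in Assumptions \ref{a:smooth} and \ref{a:rank}.

\begin{theorem}\label{th:rank}
Let Assumptions \ref{a:index}--\ref{a:smooth} hold.
\begin{enumerate}
\item[(i)] Suppose markets $1,2,3$ are mixed logit. Fix any matrices $X_1,X_2,X_3$ of rank $d$ and any three distributions of $\eta_{it}$. Then Assumption \ref{a:rank} holds for Lebesgue almost every $(\delta_1,\delta_2,\delta_3)$.
\item[(ii)] Suppose market $1$ is mixed logit and its second choices are observed. Fix any $X_1$ of rank $d$ and any distribution of $\eta_{i1}$. Then Assumption \ref{a:rank} holds for almost every $\delta_1$.
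\item[(iii)] Suppose $X_1=I$, second choices are observed in market $1$, and goods are strict substitutes in that market and its reduced markets. Then Assumption \ref{a:rank} holds, with no further restriction on $F_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (iii). Let $H$ be the matrix of market 1 and $H^{-j}$ that of the market without good $j$, at any $\gamma$. The kernel of $H^{-j}$ is spanned by the $j$th unit vector $\iota_j$. If $H^{-j}N$ is symmetric, then $H^{-j}N\iota_j=N'H^{-j}\iota_j=0$, so $N\iota_j$ is a multiple of $\iota_j$. Hence $N$ is diagonal. Symmetry of $HN$ then gives $H_{jl}(N_{ll}-N_{jj})=0$, and $H_{jl}<0$ for $j\ne l$. So $N$ is a multiple of $I$.

\emph{Reduction of (i) and (ii) to one example.} Let $L_j(v)=e^{v_j}/(1+\sum_le^{v_l})$. In a mixed logit market,
\[
\sigma_t(v)=E\,L(v+\delta_t+\eta_{it}),\qquad D\sigma_t(v)=E\bigl[(\diag L-LL')(v+\delta_t+\eta_{it})\bigr].
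\]
On the complex region where all $|\mathrm{Im}\,v_j|<1$, the denominator of $L$ has real part at least $\cos(1)(1+\sum_le^{\mathrm{Re}\,v_l})$. So $L$ is bounded and holomorphic there, and $\sigma_t$ is real analytic. By bounded convergence, $H_t$ also extends continuously to values $\delta_{jt}=-\infty$, which correspond to removing goods.

The linear map $N\mapsto(H_tN-N'H_t)_t$ has $I$ in its kernel. Let $\Phi(\gamma,\delta)$ be the sum of squares of its minors of order $d^2-1$. The family is rigid exactly when $\Phi>0$, and $\Phi$ is real analytic. It is enough to find one $\delta$ with $\Phi(0,\delta)>0$, and by continuity we may allow entries equal to $-\infty$. For then $\Phi(0,\delta)>0$ for almost every $\delta$, since a nonzero analytic function vanishes on a null set. For each such $\delta$, the function $\Phi(\cdot,\delta)$ is positive almost everywhere, hence on a dense set. The preimage of that set is dense in $\Z$ because $g$ is an open map.

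For (ii), keep $d$ goods with linearly independent characteristics and remove the rest. After a change of basis, (iii) applies.

\emph{An example for (i).} In each market, number the goods so that the first $d$ have linearly independent characteristics. If exactly the first $n\le d$ goods are present, $H_t$ has rank $n$. In market 1, keep the first $d$ goods, so that $H_1$ is positive definite.

In market 2, introduce the first $d$ goods one at a time. Suppose that with $n<d$ goods present, $H_1^{-1}H_2$ has $n$ distinct positive eigenvalues. This is trivially true for $n=0$. Introduce the next good with a sufficiently negative finite intercept. The eigenvalues are real, nonnegative and continuous in the intercept. So $n$ of them stay close to their previous values, and the rest stay close to zero. Exactly one of the rest is positive, because the rank is now $n+1$. By induction, $H_1^{-1}H_2$ can be given $d$ distinct eigenvalues. Choose a basis $r_1,\dots,r_d$ in which $H_1=I$ and $H_2$ is diagonal with distinct entries.

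In market 3, fix $a\ne b$ and consider $r_a'H_3r_b$ as a function of $\delta_3$. Suppose it were identically zero. With only good $j$ present, $H_3$ is a positive multiple of $x_jx_j'$, where we omit the market subscript. With only $j$ and $l$ present, it is a combination of $x_jx_j'$, $x_lx_l'$ and $x_jx_l'+x_lx_j'$, with a nonzero coefficient on the last. As $j$ and $l$ range over the first $d$ goods, these matrices span the symmetric matrices. We would therefore have $r_a'Hr_b=0$ for every symmetric $H$, which is false for $H=r_ar_b'+r_br_a'$. By analyticity, some $\delta_3$ makes $r_a'H_3r_b\ne0$ for all $a\ne b$ at once.

Now work in this basis. Symmetry of $H_1N$ makes $N$ symmetric. Symmetry of $H_2N$ then makes it commute with $H_2$, so it is diagonal. Symmetry of $H_3N$ makes its diagonal entries equal.
\end{proof}

Parts (i) and (ii) hold with probability one if the demand shocks have a joint density conditional on prices, characteristics and mixing distributions. This allows prices to be endogenous. Nor is the conclusion of (i) special to logit errors. Take any three distributions satisfying Assumption \ref{a:smooth} and mix them, with weight $\kappa$, with three distributions covered by (i). Then $\Phi$ is a polynomial in $\kappa$, nonzero at $\kappa=1$ for almost every $\gamma$. By Fubini's theorem, Assumption \ref{a:rank} holds for almost every $\kappa\in(0,1)$.

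\subsection{Identification of Conditional Demand}

In Specification C, consumer attributes move utilities in only $d$ of the $J_t$ directions, and the scale of $g$ relative to the logit error is unknown. The following lemma shows that one market resolves both problems once $g$ is known up to location and scale.

\begin{lemma}\label{l:mix}
Let $X$ be a $J\times d$ matrix of rank $d$, let $c>0$, and let $\nu$ and $\tilde\nu$ have moment generating functions $M$ and $\tilde M$ that are finite on $\R^d$. Suppose
\begin{equation}\label{e:eq}
E\,L\bigl(\delta+X(\gamma+\nu)\bigr)=E\,L\bigl(\tilde\delta+X(c\gamma+\tilde\nu)\bigr)
\end{equation}
for all $\gamma$ in a nonempty open set. Then $c=1$, and for some $b\in\R^d$ we have $\tilde\delta=\delta-Xb$ and $\tilde\nu$ is distributed as $\nu+b$.
\end{lemma}

\begin{proof}
By analyticity, \eqref{e:eq} holds for all $\gamma\in\R^d$. Include the outside good by setting $x_0=0$ and $\delta_0=\tilde\delta_0=0$. Let $K$ be the interior of the convex hull of $x_0,\dots,x_J$, a nonempty bounded set. Define
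\[
\Lambda(w)=\int_{\R^d}\frac{e^{w'\gamma}}{\sum_{l=0}^Je^{\delta_l+x_l'\gamma}}\,d\gamma,
\]
and define $\tilde\Lambda$ in the same way with $\tilde\delta$.\footnote{Integrals of this type are studied by Nilsson and Passare (2013).} The denominator lies between two positive multiples of $\exp(\max_lx_l'\gamma)$. If $w\in K$, the integrand decays exponentially. Otherwise $w'\gamma\ge\max_lx_l'\gamma$ along some ray, and the integrand is bounded below on a tube around that ray. So $\Lambda(w)$ and $\tilde\Lambda(w)$ are finite exactly when $w\in K$.

Multiply the probability of option $j$ on the left side of \eqref{e:eq} by $e^{(w-x_j)'\gamma}$ and integrate over $\gamma$. By Tonelli's theorem, the result is
\[
e^{\delta_j}\Lambda(w)M(x_j-w).
\]
For $j=0$, the same operation on the right side gives $c^{-d}\tilde\Lambda(w/c)\tilde M(-w/c)$. The two are finite on $K$ and on $cK$, respectively, so $c=1$. Therefore
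\begin{equation}\label{e:lap}
e^{\delta_j}\Lambda(w)M(x_j-w)=e^{\tilde\delta_j}\tilde\Lambda(w)\tilde M(x_j-w),\qquad w\in K,\quad j=0,\dots,J.
\end{equation}

Let $Q=\log\tilde M-\log M$ and $\Delta=\delta-\tilde\delta$. Dividing equation $j$ by equation $0$ gives $Q(v+x_j)=Q(v)+\Delta_j$ for $v\in-K$. Since $Q$ is real analytic, this holds for all $v$. As $Q(0)=0$, it follows that $Q(X'n)=n'\Delta$ for every integer vector $n\in\mathbb Z^J$.

Take any $u$ with $X'u=0$, and let $n_r$ be $ru$ rounded down in each coordinate. As $r\to\infty$, the vector $X'n_r=X'(n_r-ru)$ stays bounded. So $n_r'\Delta=Q(X'n_r)$ stays bounded, which forces $u'\Delta=0$. Hence $\Delta=Xb$ for some $b$.

Finally, replace $(\tilde\delta,\tilde\nu)$ by $(\delta,\tilde\nu-b)$. This preserves \eqref{e:eq} and makes $\tilde\Lambda=\Lambda$. By \eqref{e:lap}, the moment generating functions of $\nu$ and $\tilde\nu-b$ agree on $-K$. By analyticity they agree everywhere, so the distributions are equal.
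\end{proof}

One ambiguity cannot be removed. For $a\in\R$, let $\bar s_t^{\,a}(z,p)$ be the choice probabilities generated by the utilities
\[
u_{ijt}(p)-a\,(p_j-p_{jt}),
\]
where $u_{ijt}(p)$ is the true utility at the counterfactual prices $p$. This raises every consumer's price sensitivity by $a$ and leaves utilities at the observed prices unchanged. Our next result says that there is no other ambiguity.

\begin{theorem}\label{th:price}
Let Assumptions \ref{a:index}--\ref{a:rank} hold, and maintain one of Specifications A, B and C. For each observationally equivalent structure there is a single number $a$ such that its conditional demand equals $\bar s_t^{\,a}$ in every market. Every $a\in\R$ arises in this way. In B and C the equality holds at all $(z,p)$. In A it holds whenever $g(z)-(\alpha+a)(p-p_t)\in g(\Z)$, and so for all $p$ near $p_t$.
\end{theorem}

\begin{proof}
Every $a$ arises: raise each consumer's price sensitivity by $a$, and add $ap_t$ to $\epsilon_{it}$, $\xi_t$ or $\delta_t$ in the respective specification. For the other direction, Theorem \ref{th:index} gives $\tilde g=cg+b$ with $c>0$.

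\emph{Specification A.} Rescale the alternative utilities and absorb $b$ into $\tilde\epsilon_{it}$, so that $\tilde g=g$. Then $\tilde\sigma_t=\sigma_t$ on $g(\Z)$. The alternative conditional demand is $\tilde\sigma_t(g(z)-\tilde\alpha(p-p_t))$, and we take $a=\tilde\alpha-\alpha$.

\emph{Specification B.} Again arrange that $\tilde g=g$. Then $\tilde\sigma_t=\sigma_t$ on all of $\R^J$, either because $g(\Z)=\R^J$ or by analyticity. The probability of the outside good at $v$ is $\Pr(\mu_{it}\le-v)$, so $\tilde F_t=F_t$. Writing $\varphi$ for characteristic functions, we have
\begin{equation}\label{e:cf}
e^{\mathrm i\omega'\xi_t}\varphi_\epsilon(\omega)\varphi_\alpha(-\omega'p_t)
=e^{\mathrm i\omega'\tilde\xi_t}\tilde\varphi_\epsilon(\omega)\tilde\varphi_\alpha(-\omega'p_t).
\end{equation}
As in Kotlarski (1967), we eliminate the common component. Let $p_1$ and $p_2$ be linearly independent, and choose $\omega_0$ with $\omega_0'p_1=-1$ and $\omega_0'p_2=0$. Divide \eqref{e:cf} for market 1 by \eqref{e:cf} for market 2, at $\omega=r\omega_0$. This gives $\tilde\varphi_\alpha(r)=e^{\mathrm iar}\varphi_\alpha(r)$ for a constant $a$ and all $r$. So $\tilde\alpha_i$ is distributed as $\alpha_i+a$. By \eqref{e:cf}, $\tilde\xi_t+\tilde\epsilon_i$ is then distributed as $\xi_t+ap_t+\epsilon_i$ in every market. Independence gives the result.

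\emph{Specification C.} Apply Lemma \ref{l:mix} in market $t$, with $b+\tilde\nu_{it}$ in the role of $\tilde\nu$. We obtain $c=1$ and a vector $b_t$ such that $\tilde\delta_t=\delta_t-X_tb_t$ and $b+\tilde\nu_{it}$ is distributed as $b_t+\nu_{it}$. Taking means gives $b_t=b$. So $\tilde\nu_{it}$ is distributed as $\nu_{it}$, and the result holds with $a$ equal to minus the price component of $b$.
\end{proof}

Combining this with Theorem \ref{th:rank} gives a statement for the standard empirical model in which no rank condition is assumed.

\begin{corollary}\label{co:blp}
Consider Specification C under Assumption \ref{a:z}. Suppose we observe first choices in three markets, or first and second choices in one market. For almost all values of the intercepts, the distribution of $\nu_{it}$ in each market is identified, $g$ is identified up to an additive constant, and all price counterfactuals are identified up to the scalar $a$.
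\end{corollary}

In Specification A, the matrix of price derivatives of $\bar s_t^{\,a}$ at $p_t$ is $-(\alpha+a)D\sigma_t$. So, if demand slopes down, diversion ratios are identified without knowledge of $a$. In Specification C, this matrix is the true one minus $aD\sigma_t$. In both cases one known own-price elasticity, for a good with $\partial\sigma_{jt}/\partial v_j>0$, determines $a$.

\subsection{Identification with a Population of Markets}\label{s:pop}

Instruments offer another way to complete the identification of price effects. Suppose we observe the distribution of $(s_t(\cdot),P_t,W_t)$ in a population of markets, where $P_t$ is the price vector and $W_t$ is an instrument.

\begin{assumption}[Distribution-Valued Shocks]\label{a:pop}
We have $X_t=I$ and $u_{ijt}=g_j(z_{it})+h_j(P_t)+\epsilon_{ijt}$, where $h$ is unknown and continuous and $h(P_t)$ is integrable. The distribution of $\epsilon_{it}$ varies across markets, and its choice probability function $\tau_t$ is injective. Three independently drawn markets satisfy Assumption \ref{a:rank} with positive probability.
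\end{assumption}

The unobservable in market $t$ is now the whole function $\tau_t$, and prices may depend on it in any way. The next two conditions adapt those of BH.

\begin{assumption}[Common Choice Probability]\label{a:ccp}
A known vector $s^*$ belongs to $s_t(\Z)$ in almost every market.
\end{assumption}

\begin{assumption}[Instruments]\label{a:iv}
The vector $\zeta_t=\tau_t^{-1}(s^*)$ is integrable and $E[\zeta_t|W_t]=E[\zeta_t]$. In addition, one of the following is maintained.
\begin{enumerate}
\item[(i)] For integrable $f(P_t)$, $E[f(P_t)|W_t]=0$ implies $f(P_t)=0$ almost surely.
\item[(ii)] $h(p)=-\alpha p$, $P_t$ is integrable, and $W_t$ is binary and shifts the mean of some price.
\end{enumerate}
\end{assumption}

The exclusion restriction holds, for example, if $W_t$ is independent of $\tau_t$.

\begin{theorem}\label{th:pop}
Let Assumptions \ref{a:index}--\ref{a:smooth} and \ref{a:pop}--\ref{a:iv} hold. In almost every market, $\bar s_t(z,p)$ is identified whenever $p$ is in the support of $P_t$ and $g(z)+h(p)-h(P_t)\in g(\Z)$. Under Assumption \ref{a:iv}(ii), $p$ need not be in the support.
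\end{theorem}

\begin{proof}
Take two observationally equivalent structures. Almost every market's observed $s_t(\cdot)$ is generated by both. So some three markets are generated by both and satisfy Assumption \ref{a:rank}. By Theorem \ref{th:index} we may normalize $\tilde g=g$.

The next step follows Lemma 4 of BH. Choose $z_t^*$ with $s_t(z_t^*)=s^*$. By injectivity,
\[
g(z_t^*)=-h(P_t)+\zeta_t=-\tilde h(P_t)+\tilde\zeta_t .
\]
Hence $E[h(P_t)-\tilde h(P_t)|W_t]$ is constant. Under (i), $h-\tilde h$ is constant almost surely, and by continuity on the support of $P_t$. Under (ii), $\tilde\alpha=\alpha$. Finally, in both structures $\bar s_t(z,p)$ equals the observed $s_t(\hat z)$ for any $\hat z$ with $g(\hat z)=g(z)+h(p)-h(P_t)$.
\end{proof}

The instruments identify only the common function $h$. Each market's own micro data then convert a change in the index into a change in demand. This is why elasticities can differ freely across markets and still be identified market by market.

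\section{Discussion}\label{s:disc}

\subsection{Why Not Two Markets?}

Assumption \ref{a:rank} fails with two markets, but it is only a sufficient condition. The next result shows that identification itself fails, for the most familiar data generating process.

\begin{proposition}\label{pr:two}
Let $X_t=I$, let Assumption \ref{a:z} hold, and let $g(\Z)$ be bounded. Suppose we observe first choices in two markets with $s_t(z)=L(g(z)+\delta_t)$, for any $\delta_1$ and $\delta_2$. There is an observationally equivalent structure, with smooth positive taste densities, whose substitution matrices are not proportional to the true ones at any $z$.
\end{proposition}

The proof is in the Appendix. It rests on a connection with another subject. With two markets, \eqref{e:lin} is the condition for a system of conservation laws to have an entropy (Friedrichs and Lax, 1971). The map between the shares of two logit markets is the Langmuir isotherm of chromatography, which has many. We borrow the auxiliary root in the proof from Rhee, Aris and Amundson (1970).

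\subsection{What If Markets Share a Taste Distribution?}

The alternative in Proposition \ref{pr:two} is free to give the two markets different taste distributions. If we know that they differ only by demand shocks, two markets can generate a third.

\begin{proposition}\label{pr:common}
Let Assumptions \ref{a:index}--\ref{a:smooth} hold with two markets and $X_t=I$. Restrict attention to structures with $\sigma_t(v)=\sigma(v+\delta_t)$ for an injective $\sigma$. Suppose the true $\sigma$ is mixed logit with $E[e^{\eta_{ij}}]<\infty$ for all $j$. For almost every $(\delta_1,\delta_2)$, $g$ is identified up to location and scale on each connected component of the open set $\Z'=\{z:s_2(z)\in s_1(\Z)\}$.
\end{proposition}

\begin{proof}
For $z\in\Z'$, choose $\hat z$ with $s_1(\hat z)=s_2(z)$ and define $s_3(z)=s_2(\hat z)$. In every admissible structure, injectivity gives $g(\hat z)=g(z)+\delta_2-\delta_1$. So $s_3$ is the choice probability function of a market with intercept $\delta_3=2\delta_2-\delta_1$. By Theorem \ref{th:index} and the reduction in the proof of Theorem \ref{th:rank}, it is enough to find one $(\delta_1,\delta_2)$ at which the three matrices $D\sigma(\delta_t)$ are rigid.

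Let $v$ have distinct entries, and let $\mathbf 1$ be the vector of ones. Take $\delta_1=-2r\mathbf 1-v$ and $\delta_2=-r\mathbf 1$, so that $\delta_3=v$. With $c_j=E[e^{\eta_{ij}}]$, dominated convergence gives
\[
e^{2r}D\sigma(\delta_1)\to\diag(c_je^{-v_j}),\qquad e^{r}D\sigma(\delta_2)\to\diag(c_j)
\]
as $r\to\infty$. Symmetry with respect to these two limits forces $N$ to be diagonal. The negative off-diagonal entries of $D\sigma(v)$ then force it to be a multiple of $I$. Rigidity is an open condition, so it holds for large $r$.
\end{proof}

The set $\Z'$ is nonempty whenever the two markets' choice probabilities overlap. The proposition extends the two-market nested logit example of BH to unknown substitution patterns.

\subsection{What Does Utility Maximization Contribute?}

Suppose $\sigma_t$ is only known to be smooth and injective, as in BH. If it may differ across markets, no number of markets identifies $g$: any diffeomorphism $\psi$ gives the equivalent representation $(\psi\circ g,\sigma_t\circ\psi^{-1})$.

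Even with a common function $\sigma$ and identical prices, $J+1$ markets are too few. Write $s_t(z)=\sigma(g(z)+\xi_t)$ with $\xi_1=0$. There is a vector $\ell\ne0$ such that $\ell'\xi_t$ is an integer for the other $J$ markets. Take an element of the dual basis if their shocks form a basis, and a vector orthogonal to them otherwise. For small $\kappa\ne0$, the map $\psi(\gamma)=\gamma+\kappa\sin(2\pi\ell'\gamma)\ell$ is a diffeomorphism that is nowhere affine, and $\psi(\gamma+\xi_t)=\psi(\gamma)+\xi_t$. So $(\psi\circ g,\sigma\circ\psi^{-1})$ fits the same data.

Utility maximization is thus what makes the required number of markets independent of the number of goods. Discreteness of choice plays no role in Theorem \ref{th:index}. Its proof needs only that $\sigma_t$ is the continuously differentiable gradient of a convex function. It therefore also applies to perturbed utility models of bundles and continuous quantities (Allen and Rehbeck, 2019).

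\section{Lessons for Applied Work}\label{s:less}

\subsection{The Value of a Few More Markets}

BH caution that studies of a single market may be identified by functional form. Our results show that the remedy can be modest: two more markets, or a survey question about second choices. The added markets need not share prices or taste distributions with the first, and in Specification C they need not share products. They must share the way attributes shift tastes. Additional markets add equations to \eqref{e:lin}, so this requirement is falsifiable.

The results also clarify the task left to instruments. In Specifications A--C, endogeneity of prices and characteristics affects price counterfactuals through one scalar. One credible elasticity can supply it, as can the margin of one single-product firm under Bertrand pricing.

\subsection{Limits of the Results}

We treat choice probabilities as known and do not study estimation. Three similar markets may satisfy the rank condition only weakly. Theorem \ref{th:index} uses only first derivatives, but when $g(\Z)$ is bounded the results for Specifications B and C use analytic continuation, so the tails of the mixing distributions may be hard to learn.

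Markets may attract different kinds of consumers, but sorting that makes unobserved tastes depend on $z$ within a market violates Assumption \ref{a:index}. Our use of second choices requires that respondents be able to name the outside good. Finally, Proposition \ref{pr:two} concerns the nonparametric model. We leave open whether fewer than three markets of first choices can identify the narrower Specification C.

\section{Conclusion}\label{s:conc}

Nonparametric foundations for demand estimation with micro data have relied on many markets that resemble one another closely. Under utility maximization, neither the number nor the resemblance is essential. The symmetry of substitution within three markets, or within the choice sets revealed by second choices in one, determines how attributes shift tastes. In the standard specifications it then determines the response of demand to prices, up to one number.

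\appendix
\section{Two Logit Markets}

\begin{proof}[Proof of Proposition \ref{pr:two}]
Absorb $\delta_1$ into $g$. Let $\theta_0=1$, $\gamma_0=0$ and $\theta_j=e^{\delta_{j2}}$. The choice probabilities $\sigma_1$ and $\sigma_2$ are the gradients of
\[
G_1(\gamma)=\log\sum_{j=0}^Je^{\gamma_j},\qquad G_2(\gamma)=\log\sum_{j=0}^J\theta_je^{\gamma_j}.
\]
We may assume that the $\theta_j$ are not all equal. Otherwise the markets coincide, and we can run the construction with any different second market and use its first market twice.

\emph{Step 1: an alternative index.} Choose two adjacent distinct values among $\theta_0,\dots,\theta_J$. Between them, the function
\[
\omega\mapsto\sum_{j=0}^J\frac{\theta_je^{\gamma_j}}{\theta_j-\omega}
\]
has positive derivative and runs from $-\infty$ to $\infty$. So it has a unique root $\omega(\gamma)>0$ there. By the implicit function theorem, $\omega$ is smooth and $\nabla\omega\ne0$. Let $\sigma_{0t}$ denote the outside share. Since $\theta_j/(\theta_j-\omega)=1+\omega/(\theta_j-\omega)$, the root satisfies
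\[
\sum_{j=0}^J\frac{\sigma_{j2}(\gamma)}{\theta_j-\omega}=0,\qquad
\sum_{j=0}^J\frac{\sigma_{j1}(\gamma)}{\theta_j-\omega}=-\frac1\omega .
\]
Define $\chi_j(\gamma)=\log|1-\omega(\gamma)|-\log|\theta_j-\omega(\gamma)|$, so that $\chi_0=0$ and
\[
d\chi_j=\Bigl(\frac1{\theta_j-\omega}-\frac1{1-\omega}\Bigr)d\omega .
\]
Let $\chi=(\chi_1,\dots,\chi_J)$. Its Jacobian has rank exactly one. Moreover,
\[
\sum_{j=1}^J\sigma_{jt}\,d\chi_j=dR_t,\qquad\text{where}\quad R_1=\log\frac{|1-\omega|}{\omega},\quad R_2=\log|1-\omega| .
\]
Let $\rho$ be smooth, compactly supported, and equal to one on a neighborhood of the closure of $g(\Z)$. For small $\kappa>0$, the map $\psi(\gamma)=\gamma+\kappa\rho(\gamma)\chi(\gamma)$ is a diffeomorphism of $\R^J$. Set
\[
\tilde g=\psi\circ g,\qquad \tilde G_t=(G_t+\kappa\rho R_t)\circ\psi^{-1}.
\]
Where $\rho=1$ we have $d(G_t+\kappa R_t)=\sum_j\sigma_{jt}\,d\psi_j$. Hence $\nabla\tilde G_t(\tilde g(z))=s_t(z)$ for all $z\in\Z$.

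\emph{Step 2: alternative taste distributions.} The difference $\tilde G_t-G_t$ is supported in a fixed compact set, and tends to zero with all its derivatives as $\kappa\to0$. Define
\[
S_t=1-\sum_j\partial_j\tilde G_t,\qquad q_t=(-1)^J\partial_1\cdots\partial_JS_t .
\]
At $\kappa=0$, $q_t$ is the strictly positive density of $-\mu_{it}$. For small $\kappa$ it remains positive. The perturbation of $S_t$ has compact support, so $q_t$ still integrates to one and $\int_{v\ge\gamma}q_t(v)\,dv=S_t(\gamma)$. Let $-\tilde\mu_{it}$ have density $q_t$. Then
\[
E\max\{0,\max_j(\gamma_j+\tilde\mu_{ijt})\}=\int_0^\infty\bigl[1-S_t(\gamma-r\mathbf 1)\bigr]dr=\tilde G_t(\gamma),
\]
because $\tilde G_t(\gamma-r\mathbf 1)\to0$ as $r\to\infty$. The choice probability function of $\tilde\mu_{it}$ is therefore $\tilde\sigma_t=\nabla\tilde G_t$. By Step 1, this structure is observationally equivalent to the true one.

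Finally, $D\tilde\sigma_t(\tilde g(z))=D\sigma_t(g(z))\,[I+\kappa D\chi(g(z))]^{-1}$. Since $D\sigma_t$ is invertible, $D\chi$ has rank one and $J\ge2$, this is not proportional to $D\sigma_t(g(z))$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Allen, R., and J. Rehbeck (2019): ``Identification with Additively Separable Heterogeneity,'' \emph{Econometrica}, 87, 1021--1054.

Allen, R., and J. Rehbeck (2020): ``Identification of Random Coefficient Latent Utility Models,'' arXiv:2003.00276.

Berry, S., and P. Haile (2024): ``Nonparametric Identification of Differentiated Products Demand Using Micro Data,'' \emph{Econometrica}, 92, 1135--1162. April 2022 version: arXiv:2204.06637.

Berry, S., J. Levinsohn, and A. Pakes (2004): ``Differentiated Products Demand Systems from a Combination of Micro and Macro Data: The New Car Market,'' \emph{Journal of Political Economy}, 112, 68--105.

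Borusyak, K., J. Chen, P. Hull, and L. Lei (2025): ``Nonparametric Identification of Demand without Exogenous Product Characteristics,'' arXiv:2512.23211.

Chen, J. (2025): ``Reinterpreting Demand Estimation,'' arXiv:2503.23524.

Fox, J., K. Kim, S. Ryan, and P. Bajari (2012): ``The Random Coefficients Logit Model Is Identified,'' \emph{Journal of Econometrics}, 166, 204--212.

Friedrichs, K., and P. Lax (1971): ``Systems of Conservation Equations with a Convex Extension,'' \emph{Proceedings of the National Academy of Sciences}, 68, 1686--1688.

Grigorian, R. (2026): ``Uniformly Consistent Semi-nonparametric Demand Estimation with Micro-Data,'' arXiv:2607.21323.

Ho, K. (2009): ``Insurer-Provider Networks in the Medical Care Market,'' \emph{American Economic Review}, 99, 393--430.

Kashaev, N. (2018): ``Identification of Semiparametric Discrete Outcome Models with Bounded Covariates,'' arXiv:1811.05555.

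Kotlarski, I. (1967): ``On Characterizing the Gamma and the Normal Distribution,'' \emph{Pacific Journal of Mathematics}, 20, 69--76.

McFadden, D. (1981): ``Econometric Models of Probabilistic Choice,'' in \emph{Structural Analysis of Discrete Data with Econometric Applications}, ed. C. Manski and D. McFadden, MIT Press.

Nilsson, L., and M. Passare (2013): ``Mellin Transforms of Multivariate Rational Functions,'' \emph{Journal of Geometric Analysis}, 23, 24--46.

Rhee, H.-K., R. Aris, and N. Amundson (1970): ``On the Theory of Multicomponent Chromatography,'' \emph{Philosophical Transactions of the Royal Society A}, 267, 419--455.

Shi, X., M. Shum, and W. Song (2018): ``Estimating Semi-Parametric Panel Multinomial Choice Models Using Cyclic Monotonicity,'' \emph{Econometrica}, 86, 737--761.

Thorin, O. (1977): ``On the Infinite Divisibility of the Lognormal Distribution,'' \emph{Scandinavian Actuarial Journal}, 1977, 121--148.

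\endgroup
\end{document}
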